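# Capital arbitrage under the expectile-based expected shortfall

Claude

*Autonomous unpublished manuscript*

**Abstract**

The expectile-based expected shortfall is the mean of a loss given that it exceeds its expectile of level τ. It is not coherent, but for each fixed heavy-tailed loss it is asymptotically equivalent to a coherent risk measure. We ask how much of the capital that it adds to the expectile survives when the holder may restructure the position. For every integrable loss with a continuous distribution, we find the exact minimal capital under arbitrary splitting, under reinsurance treaties, and under the voluntary addition of a loss. For heavy tails with index γ ∈ (0,1) and τ → 1, two unrestricted entities remove all of the add-on but a fraction of order 1−τ. Adding a loss leaves a fraction of order √(1−τ). Treaties with arbitrarily many layers turn the factor 1/(1−γ) multiplying the expectile into 1/(1−γ²). Dividing a nonnegative loss into m nonnegative shares leaves the fraction $2\{(1-\gamma)/(1+\gamma)\}^{1/\gamma}m^{1-1/\gamma}$, to first order as τ → 1 and then m → ∞. We also identify the largest convex minorant of the measure, which is coherent.

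*Key words:* Coherence; Expected shortfall; Expectiles; Heavy tails; Regulatory arbitrage; Reinsurance; Risk sharing.

## 1 Introduction

The expectiles of Newey and Powell (1987) are coherent risk measures at all levels τ ≥ 1/2 [Bellini *et al.* (2014)]. For the tail indices usually met in insurance and finance, however, a high expectile $\xi_\tau$ lies below the quantile of the same level. Building on Taylor (2008), Daouia, Girard and Stupfler (2015) therefore studied the expectile-based expected shortfall
$$\mathrm{XES}_\tau(Y)=\mathbb E[Y\mid Y>\xi_\tau].$$
They showed that $\mathrm{XES}_\tau(Y)\sim\xi_\tau/(1-\gamma)$ for a heavy tail of index γ < 1, and they constructed estimators at extreme levels. In their medical insurance application, it is the factor 1/(1−γ) that lifts the capital requirement above the largest observed claim. They also suggested that this measure would give insurers less incentive to merge than the quantile-based expected shortfall does.

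It was later recognised that XES is not coherent. Daouia *et al.* (2020) use instead the average $(1-\tau)^{-1}\int_\tau^1\xi_t\,dt$, which is coherent and is asymptotically equivalent to XES under heavy tails; see also Drapeau and Tadese (2019). This equivalence makes the defect look harmless. For fixed heavy-tailed positions with a heavy-tailed sum, any violation of subadditivity is relatively negligible as τ → 1.

A firm, however, chooses its contracts after the regulator has chosen τ. This raises the opposite question to that of mergers: *how much of the add-on $\mathrm{XES}_\tau(Y)-\xi_\tau$ can a firm avoid by breaking up its position?* The table gives our answers for a continuous, integrable, heavy-tailed loss as τ → 1.

| Permitted operation | Surviving fraction of the add-on |
|---|---|
| Arbitrary split into m ≥ 2 entities | of order $1-\tau$ |
| No split, voluntary additional loss | $\sim2(1-\gamma)\sqrt{(1-\tau)/\gamma}$ |
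| Split of $Y\ge0$ into m nonnegative shares, then m → ∞ | $\sim2\{(1-\gamma)/(1+\gamma)\}^{1/\gamma}m^{1-1/\gamma}$ |
| Reinsurance treaty with two parties | $\to1-\gamma^\gamma/(1+\gamma)^{1+\gamma}$ |
| Reinsurance treaty with any number of parties | $\to\gamma/(1+\gamma)$ |

Every line but the third comes from an exact formula that holds at each level and needs no tail assumption. The third comes from matching bounds for a packing problem.

Minimising total capital over allocations is the inf-convolution problem of Barrieu and El Karoui (2005). Wang (2016) introduced the saving from unlimited splitting as a measure of regulatory arbitrage, and studied it for distortion and convex risk measures. Embrechts *et al.* (2018) and Weber (2018) solved the problem for quantile-based measures. Those results do not cover XES, which is neither monotone nor additive for comonotonic risks. To our knowledge, its minimal capital has not been determined in any of the settings above.

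Our constructions use three existing ideas. The first is that expectiles add up over positions that fall below their expectiles on the same event [see Bellini *et al.* (2024)]. The second is the use of mutually exclusive allocations, as in quantile-based risk sharing [see also Lauzier *et al.* (2023)]. The third is the use of superadditive functions to bound packing problems [Fekete and Schepers (2001)].

Section 2 fixes the notation. Section 3 treats three kinds of splitting, and Section 4 treats additional losses. Section 5 builds contracts from estimated expectiles, and Section 6 returns to the medical insurance data. Section 7 concludes. The proofs are in the Appendix.

## 2 Setting and basic properties

We work on an atomless probability space, with losses counted positively. Let τ ∈ [1/2,1) and $\theta=(1-\tau)/\tau$. The expectile $\xi(X)$ of $X\in L^1$ is the zero of the continuous, strictly decreasing function
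$$x\mapsto\mathbb E(X-x)_+-\theta\,\mathbb E(x-X)_+.\tag{1}$$
The map $X\mapsto\xi(X)$ is monotone, translation equivariant, positively homogeneous, subadditive and continuous on $L^1$ [Bellini *et al.* (2014)]. A nonconstant X falls on each side of $\xi(X)$ with positive probability, and then
$$\mathrm{XES}(X)=\xi(X)+\frac{\mathbb E(X-\xi(X))_+}{\mathbb P(X>\xi(X))}=\xi(X)+\theta\,\frac{\mathbb E(\xi(X)-X)_+}{\mathbb P(X>\xi(X))}.\tag{2}$$
For constant X we set XES(X) = X. Our proofs apply unchanged if XES is defined by conditioning on $X\ge\xi(X)$.

**Throughout, Y is integrable and its distribution function F is continuous.** We write $\overline F=1-F$, $q_u$ for the quantiles of Y, and
$$\xi=\xi(Y),\qquad \pi(c)=\mathbb E(Y-c)_+,\qquad d=\mathbb E(\xi-Y)_+=\int_{-\infty}^{\xi}F(y)\,dy.$$
Thus $\pi(\xi)=\theta d$, and the *add-on* is
$$\Delta=\mathrm{XES}(Y)-\xi=\theta d/\overline F(\xi).$$

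An *allocation* is a vector $(Y_1,\dots,Y_m)$ of integrable variables with sum Y. Its capital is $\sum_i\mathrm{XES}(Y_i)$. We consider the infimum of this capital over three classes.

(i) $K_m^{u}$ is the infimum over all allocations.

(ii) $K_m^{c}$ is the infimum over *treaties*. These are allocations $Y_i=f_i(Y)$ with each $f_i$ nondecreasing and $\sum_if_i(y)=y$ for all y. No party to a treaty benefits from an increase in the total loss.

(iii) $K_m^{+}$, defined when $Y\ge0$, is the infimum over allocations with all $Y_i\ge0$. This class rules out side bets between the entities.

Each sequence is nonincreasing in m, and we denote its limit by $K_\infty^\bullet$. By subadditivity of ξ, the *surviving fraction*
$$R_m^\bullet=(K_m^\bullet-\xi)/\Delta$$
lies in [0,1].

The asymptotic results use the following condition.

**H(γ)** The function $\overline F$ is regularly varying at infinity with index $-1/\gamma$, where 0 < γ < 1.

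Under H(γ), Karamata's theorem [Bingham *et al.* (1987), Section 1.5.6] gives $\pi(y)\sim\gamma y\overline F(y)/(1-\gamma)$. Also $\xi\to\infty$ as τ → 1, and $d=\xi-\mathbb EY+\pi(\xi)$. This yields the known relations
$$d\sim\xi,\qquad\pi(\xi)\sim\theta\xi,\qquad\overline F(\xi)\sim(\gamma^{-1}-1)\theta,\qquad\Delta\sim\frac{\gamma}{1-\gamma}\,\xi.\tag{3}$$

All the contracts below act on the denominator in (2). They make an entity exceed its expectile often, but usually by very little, which dilutes the conditional mean.

## 3 Splitting a position

### 3.1 Arbitrary allocations

**Theorem 1.** *For every m ≥ 1,*
$$K_m^u=\xi+\theta\min_{0=u_0\le\dots\le u_m=F(\xi)}\ \sum_{i=1}^m\frac{1}{1-(u_i-u_{i-1})}\int_{u_{i-1}}^{u_i}(\xi-q_u)\,du.$$
*In particular,*
$$\overline F(\xi)\le R_m^u\le\frac{\overline F(\xi)}{1-F(\xi)/m}\qquad\text{and}\qquad K_\infty^u=\mathbb E\max(Y,\xi).$$

Two entities thus reduce the add-on to at most $2\overline F(\xi)\Delta$, whatever the distribution. Under H(γ) we get $K_2^u\sim\xi$. The ratio of $K_2^u$ to the quantile-based expected shortfall then tends to $\gamma^\gamma(1-\gamma)^{1-\gamma}<1$. So the greater conservatism of XES for γ > 1/2, established by Daouia *et al.* (2015), does not survive a single split.

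**Corollary 1.** *The functional $L(X)=\mathbb E\max(X,\xi(X))$ is a coherent risk measure on $L^1$. It is the largest convex functional on $L^1$ that does not exceed XES.*

### 3.2 Reinsurance treaties

Treaties cannot lower the capital under the other three measures considered by Daouia *et al.* (2015). The quantile is additive for comonotonic risks, while the expectile and the quantile-based expected shortfall are subadditive. Under XES they always can.

Given $z_1\le\dots\le z_m=c$ and weights $\lambda_i\ge0$ with sum one, consider the treaty
$$\begin{aligned}Y_1&=\min(Y,z_1)+\lambda_1(Y-c)_+,\\ Y_i&=\min\{(Y-z_{i-1})_+,\,z_i-z_{i-1}\}+\lambda_i(Y-c)_+,\qquad i\ge2.\end{aligned}\tag{4}$$
Each party takes one layer below c and a quota share above c.

**Theorem 2.** *For every m ≥ 1,*
$$K_m^c=\xi+\theta\inf_{-\infty=z_0\le z_1\le\dots\le z_m=\xi}\ \sum_{i=1}^m\frac1{\overline F(z_i)}\int_{z_{i-1}}^{z_i}F(y)\,dy,$$
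*and this value is approached by treaties of the form (4) with $c\downarrow\xi$. Moreover, $K_2^c<\mathrm{XES}(Y)$ and*
$$K_\infty^c=\xi+\theta\int_{-\infty}^{\xi}\frac{F(y)}{\overline F(y)}\,dy.$$

**Corollary 2.** *Assume H(γ). As τ → 1, we have $R_m^c\to v_m$ uniformly in $1\le m\le\infty$, where*
$$v_1=1,\qquad v_{m+1}=1-\frac1{1+\gamma}\left(\frac{\gamma}{(1+\gamma)v_m}\right)^{\gamma},\qquad v_\infty=\frac\gamma{1+\gamma}.$$
*In particular, $K_\infty^c\sim\xi/(1-\gamma^2)$.*

The saving is not an artefact of the atoms that (4) creates. By (2), the continuity of ξ and Fatou's lemma, XES is upper semicontinuous in $L^1$ at every nonconstant variable. In a treaty with nonconstant parts, we may therefore replace $Y_i$ by $(1-\delta)Y_i+\delta Y/m$ and lose arbitrarily little as δ → 0. All the parties then have continuous loss distributions.

### 3.3 Nonnegative shares

When $Y\ge0$, a treaty can be normalised by $f_i(0)=0$, so that $K_m^u\le K_m^+\le K_m^c$. In the intermediate class, an entity can exceed its expectile only if the total loss is large enough to pay for this. The entities therefore compete for the same outcomes.

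**Theorem 3.** *Assume that $Y\ge0$. Then*
$$K_\infty^+=\frac{\xi\,\mathbb E(Y)}{\mathbb E\min(Y,\xi)}.$$
*Moreover, for every finite m and every $0<y<d/m$,*
$$R_m^+\ge\frac{\overline F(\xi)}{d}\cdot\frac{(d-my)^2}{\mathbb E\left[(Y-y)_+^2/Y\right]}.\tag{5}$$

We do not have a closed formula for $K_m^+$ at finite m. Under heavy tails, however, the bound (5) is asymptotically sharp, including its constant.

**Theorem 4.** *Assume that $Y\ge0$ and that H(γ) holds. Let*
$$C(\gamma)=2\left(\frac{1-\gamma}{1+\gamma}\right)^{1/\gamma}.$$

*(i) For every fixed m, $\ \liminf_{\tau\to1}R_m^+\ge C(\gamma)\,m^{1-1/\gamma}$.*

*(ii) If τ → 1 and m → ∞ with $\xi/m\to\infty$, then*
$$R_m^+\sim C(\gamma)\,\frac{m\,\overline F(\xi)}{\overline F(\xi/m)}.$$

*Consequently, $\liminf_{\tau\to1}R_m^+$ and $\limsup_{\tau\to1}R_m^+$ are both equivalent to $C(\gamma)m^{1-1/\gamma}$ as m → ∞.*

The allocation that attains (ii) does not use layers. The entities have unequal sizes of order ξ/m. Each is assigned its own set of outcomes, on which the total loss is only just large enough to fill it.

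## 4 Adding a loss

Since XES is not monotone, a single firm can lower its capital by promising to pay more. Let
$$M=\inf\{\mathrm{XES}(X):X\in L^1,\ X\ge Y\},$$
which is the value at Y of the largest monotone minorant of XES. For $s\in[\overline F(\xi),1)$, let $c_s$ be the solution of
$$\pi(c)=\theta\int_0^{1-s}(c-q_u)\,du.\tag{6}$$
The left side is nonincreasing in c, and the right side increases linearly and is at most $\pi(\xi)$ at $c=\xi$. Hence $c_s$ exists, is unique and satisfies $c_s\ge\xi$.

**Theorem 5.** *We have*
$$M=\inf_{\overline F(\xi)\le s<1}\left\{c_s+\frac{\pi(c_s)}{s}\right\}.$$
*Under H(γ), as τ → 1,*
$$M-\xi\sim2\xi\sqrt{\gamma(1-\tau)}\qquad\text{and}\qquad\frac{M-\xi}{\Delta}\sim2(1-\gamma)\sqrt{\frac{1-\tau}{\gamma}}.$$

To achieve this, the firm tops up its loss to just above $c_s$ in the worst fraction $s=\sqrt{\theta/\gamma}$ of outcomes. The expected gift is $O(\xi\sqrt\theta)$, which tends to zero when γ < 1/2.

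## 5 Contracts built on extreme expectile estimators

The firm need not know F. Let $\tau=\tau_n\to1$, and let $\widehat\xi_n$ be computed from data independent of the position to be split, with $\widehat\xi_n/\xi\to1$ in probability. The extrapolated estimators of Daouia *et al.* (2015) qualify under the assumptions of their Corollaries 2 and 3, provided that the normalising factor there tends to infinity. Capital is evaluated under the true distribution, conditionally on the data.

**Proposition 1.** *Assume H(γ). Fix ε > 0 and let $c=(1+\varepsilon)\widehat\xi_n$.*

*(i) Fix $0=u_0<u_1<\dots<u_m=1$. The treaty (4) with $z_i=cu_i$ and $\lambda_i=u_i-u_{i-1}$ has capital at most*
$$(1+\varepsilon)\,\xi\left\{1+\frac\gamma{1-\gamma}\sum_{i=1}^m(u_i-u_{i-1})u_i^{1/\gamma}+o_{\mathbb P}(1)\right\}.$$

*(ii) Let $N_1,N_2$ be fixed complementary events of probability 1/2. The allocation*
$$Y_i=\tfrac12\max(Y,c)-(c-Y)_+\mathbb 1_{N_i},\qquad i=1,2,$$
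*has capital at most $(1+\varepsilon)\xi\{1+o_{\mathbb P}(1)\}$.*

The minimum of the sum in (i) is $v_m$. With $u_i=i/m$, m large and ε small, the capital approaches the optimal value $\xi/(1-\gamma^2)$, and the tail index is not needed to design the layers.

## 6 Application: SOA Group Medical Insurance data

For the 1991 claims and $\tau=1-10^{-5}$, Daouia *et al.* (2015) report a tail index estimate of 0.3593. Their direct estimates of the expectile and of XES are 3,294,602 USD and 5,141,918 USD. The largest observed claim is 4,518,420 USD. Table 1 inserts these values into our first-order formulae. It is an illustration and does not account for estimation or approximation error.

| Operation | Surviving fraction | Capital (million USD) |
|---|---|---|
| None | 1 | 5.14 |
| Treaty, two parties | 0.544 | 4.30 |
| Treaty, three parties | 0.432 | 4.09 |
| Treaty, any number of parties | 0.264 | 3.78 |
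| Additional loss | 0.007 | 3.31 |
| Two unrestricted entities | $4\times10^{-5}$ | 3.29 |

Table 1: *Approximate minimal capital for the SOA data.*

A two-party treaty with $z_1$ near 2.04 million already brings the capital below the largest observed claim. Two unrestricted entities reduce an add-on of 1.85 million USD to about 66 USD.

## 7 Conclusion

Asymptotic equivalence to a coherent risk measure does not protect XES from capital arbitrage, because the contracts can move with the level τ. Under heavy tails, treaties remove up to a fraction 1/(1+γ) of the add-on, and the other operations remove essentially all of it. The conditional mean beyond an expectile remains a useful description of a given tail. For setting capital, our results favour the integrated expectile of Daouia *et al.* (2020), which has the same first-order size and cannot be lowered by any of these operations.

We have not treated entities regulated at different levels, and the exact value of $K_m^+$ for finite m remains open.

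## Appendix

The first two lemmas bound the capital from below and from above by the same expression in the entities' deficits. Under H(γ) we write $\alpha=1/\gamma>1$.

**Lemma 1.** *Given an allocation, let $x_i=\xi(Y_i)$, $c=\sum_ix_i$, $D_i=(x_i-Y_i)_+$ and $P_i=\mathbb P(D_i=0)$. Then $P_i>0$, $c\ge\xi$, $\sum_iD_i\ge(c-Y)_+$, and*
$$\sum_i\mathrm{XES}(Y_i)\ge\xi+\theta\sum_i\frac{\mathbb ED_i}{P_i}.$$

**Proof of Lemma 1.** We have $P_i=\mathbb P(Y_i\ge x_i)>0$. The inequality $c\ge\xi$ is the subadditivity of the expectile, and the bound on $\sum_iD_i$ is the subadditivity of the positive part. By (2), $\mathrm{XES}(Y_i)\ge x_i+\theta\,\mathbb ED_i/P_i$, which also holds for constant $Y_i$. Summing over i completes the proof. ■

**Lemma 2.** *Let $c>\xi$ with $\overline F(c)>0$. Let $x_i\in\mathbb R$, $\lambda_i\ge0$ and random variables $D_i\ge0$ satisfy*
$$\sum_ix_i=c,\qquad\sum_i\lambda_i=1,\qquad\sum_iD_i=(c-Y)_+.$$
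*Assume that, for each i, either $\lambda_i\pi(c)<\theta\,\mathbb ED_i$ or $\lambda_i=\mathbb ED_i=0$. Then $Y_i=x_i-D_i+\lambda_i(Y-c)_+$ defines an allocation, and*
$$\sum_i\mathrm{XES}(Y_i)\le c+\pi(c)\sum_i\frac{\lambda_i}{\mathbb P(D_i=0)}.\tag{A.1}$$
*The choice $\lambda_i=\mathbb ED_i/\mathbb E(c-Y)_+$ always satisfies the assumption, and gives*
$$\sum_i\mathrm{XES}(Y_i)\le c+\theta\sum_i\frac{\mathbb ED_i}{\mathbb P(D_i=0)}.\tag{A.2}$$

**Proof of Lemma 2.** The $Y_i$ sum to Y. If $\lambda_i=\mathbb ED_i=0$, then $Y_i=x_i$ and $\mathrm{XES}(Y_i)=x_i$. Otherwise, since $D_i$ vanishes on $\{Y\ge c\}$,
$$\mathbb E(Y_i-x_i)_+=\lambda_i\pi(c)<\theta\,\mathbb ED_i=\theta\,\mathbb E(x_i-Y_i)_+.$$
By (1), $\xi(Y_i)<x_i$. The event $\{Y_i>\xi(Y_i)\}$ therefore contains $\{Y_i\ge x_i\}=\{D_i=0\}$, and
$$\mathrm{XES}(Y_i)\le x_i+\frac{\mathbb E(Y_i-x_i)_+}{\mathbb P(Y_i>\xi(Y_i))}\le x_i+\frac{\lambda_i\pi(c)}{\mathbb P(D_i=0)}.\tag{A.3}$$
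This proves (A.1). The last assertion holds because $c>\xi$ implies $\pi(c)<\theta\,\mathbb E(c-Y)_+$. ■

Since F is continuous and $\overline F(\xi)>0$, Lemma 2 applies to every $c>\xi$ close enough to ξ. Continuity also implies that F(Y) is uniform and that $Y=q_{F(Y)}$ almost surely. We shall use the rearrangement bound
$$\mathbb E[(c-Y)\mathbb 1_N]\le\int_0^{\mathbb P(N)}(c-q_u)\,du,\tag{A.4}$$
which holds for every event N and every real c.

**Proof of Theorem 1.** Take any allocation, with the notation of Lemma 1, and order it so that $P_1\ge\dots\ge P_m$. On $\{Y<\xi\}$ some $D_i$ is positive. Let $N_i$ be the part of $\{Y<\xi\}$ on which i is the first such index. On $N_i$ we have $\sum_jD_j/P_j\ge(\xi-Y)/P_i$, and also $P_i\le1-\mathbb P(N_i)$. Hence
$$\sum_i\frac{\mathbb ED_i}{P_i}\ge\sum_i\omega_i\,\mathbb E[(\xi-Y)\mathbb 1_{N_i}],\qquad\omega_i=\frac1{1-\mathbb P(N_i)}.$$
Relabel the $N_i$ so that $\omega_1\le\dots\le\omega_m$, and put $u_i=\mathbb P(N_1\cup\dots\cup N_i)$. Summation by parts turns the right side into
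$$\omega_md-\sum_{i<m}(\omega_{i+1}-\omega_i)\,\mathbb E[(\xi-Y)\mathbb 1_{N_1\cup\dots\cup N_i}].$$
By (A.4), this is at least $\sum_i\omega_i\int_{u_{i-1}}^{u_i}(\xi-q_u)\,du$. Lemma 1 now gives the lower bound.

Conversely, given the $u_i$, put $N_i=\{u_{i-1}<F(Y)\le u_i\}$ for $i<m$ and $N_m=\{F(Y)>u_{m-1}\}$. Apply (A.2) with $D_i=(c-Y)_+\mathbb 1_{N_i}$ and $x_i=c/m$. As $c\downarrow\xi$,
$$\mathbb ED_i\to\int_{u_{i-1}}^{u_i}(\xi-q_u)\,du\qquad\text{and}\qquad\mathbb P(D_i=0)\to1-(u_i-u_{i-1}).$$
This proves the formula. The minimum exists by compactness.

All the weights in the formula are at least one, so $K_m^u\ge\xi+\theta d$. Equally spaced $u_i$ give $K_m^u\le\xi+\theta d/(1-F(\xi)/m)$. The remaining claims follow because $\xi+\theta d=\mathbb E\max(Y,\xi)$. ■

**Proof of Corollary 1.** The functional L inherits monotonicity, translation equivariance and positive homogeneity from ξ. It is subadditive because
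$$\max(X+X',\xi(X+X'))\le\max(X,\xi(X))+\max(X',\xi(X')).$$
By (2), $L\le\mathrm{XES}$.

Let $\rho\le\mathrm{XES}$ be convex. Since XES is positively homogeneous, any decomposition $X=\sum_{i=1}^kX_i$ gives
$$\rho(X)\le\frac1k\sum_i\rho(kX_i)\le\sum_i\mathrm{XES}(X_i).$$
Given $X\in L^1$, let U be conditionally uniform on [0,1] on each event $\{X=a\}$ of positive probability, and zero elsewhere. For ε > 0, the variable $X+\varepsilon U$ has a continuous distribution. Split it as in Theorem 1, and add one further entity holding $-\varepsilon U$. This yields
$$\rho(X)\le L(X+\varepsilon U)+\varepsilon\,\mathrm{XES}(-U)\le L(X)+\varepsilon\{1+\mathrm{XES}(-U)\}.$$
Letting ε → 0 completes the proof. ■

**Proof of Theorem 2.** The functions $f_i$ of a treaty are 1-Lipschitz. In the notation of Lemma 1, $D_i=h_i(Y)$, where $h_i=(x_i-f_i)_+$ is continuous and nonincreasing. Moreover,
$$\sum_ih_i(y)\ge(c-y)_+\ge(\xi-y)_+\qquad\text{for all }y.\tag{A.5}$$
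Let $y_i=\inf\{y:h_i(y)=0\}\in[-\infty,\infty)$, so that $P_i=\overline F(y_i)$. Order the parties so that $y_1\le\dots\le y_m$, and set $y_0=-\infty$. By (A.5), $y_m\ge\xi$.

Put $z_i=\min(y_i,\xi)$. Let $\omega_0=0$ and $\omega_i=1/\overline F(z_i)$ for $i\ge1$. The $\omega_i$ are nondecreasing, and $\omega_i\le1/P_i$. The functions $h_1,\dots,h_{i-1}$ vanish on $[y_{i-1},\infty)$, so monotonicity and (A.5) give
$$\sum_{j\ge i}h_j(y)\ge\sum_{j=1}^mh_j(\max(y,y_{i-1}))\ge(\xi-\max(y,z_{i-1}))_+.$$
Taking expectations yields $\sum_{j\ge i}\mathbb ED_j\ge\int_{z_{i-1}}^\xi F$. Summing by parts twice,
$$\sum_i\frac{\mathbb ED_i}{P_i}\ge\sum_i(\omega_i-\omega_{i-1})\sum_{j\ge i}\mathbb ED_j\ge\sum_i(\omega_i-\omega_{i-1})\int_{z_{i-1}}^\xi F=\sum_i\omega_i\int_{z_{i-1}}^{z_i}F.$$
With Lemma 1, this is the lower bound.

For the upper bound, continuity allows us to take $z_1,\dots,z_{m-1}$ finite. Replace $z_m$ by $c>\xi$, and set
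$$D_i=(z_i-\max(Y,z_{i-1}))_+,\qquad x_1=z_1,\qquad x_i=z_i-z_{i-1}\quad(i\ge2).$$
The allocation of Lemma 2 is then the treaty (4), and
$$\mathbb ED_i=\int_{z_{i-1}}^{z_i}F,\qquad\mathbb P(D_i=0)\ge\overline F(z_i).\tag{A.6}$$
Applying (A.2) and letting $c\downarrow\xi$ proves the formula.

Choosing $z_1$ with $0<F(z_1)<F(\xi)$ shows that $K_2^c<\mathrm{XES}(Y)$. Finally, the sums in the theorem are the upper Riemann sums of $1/\overline F$ against the finite measure $F(y)\,dy$. Since $1/\overline F$ is continuous and nondecreasing on $[-\infty,\xi]$, their infimum over all m is the stated integral. ■

**Proof of Corollary 2.** Substituting $z_i=\xi u_i$ in Theorem 2 gives
$$R_m^c=\inf\sum_ig_\tau(u_i)\,\nu_\tau((u_{i-1},u_i]),\qquad g_\tau(u)=\frac{\overline F(\xi)}{\overline F(\xi u)},$$
where $\nu_\tau$ has the probability density $\xi F(\xi u)/d$ on $(-\infty,1]$.

The nondecreasing, nonnegative functions $g_\tau$ converge pointwise to the continuous function $u_+^\alpha$. They therefore converge uniformly on $(-\infty,1]$. By (3) and Scheffé's lemma, $\nu_\tau$ converges in total variation to the uniform law on [0,1]. Hence the sums converge uniformly over all partitions, and $R_m^c$ converges, uniformly in m, to
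$$v_m=\min_{0=u_0\le\dots\le u_m=1}\sum_i(u_i-u_{i-1})u_i^\alpha.$$
These are upper Riemann sums, so $v_m\downarrow1/(\alpha+1)=\gamma/(1+\gamma)$. By scaling,
$$v_{m+1}=\min_{0\le u\le1}\{1-u+v_mu^{\alpha+1}\}.$$
The minimum is attained at $u=\{(\alpha+1)v_m\}^{-1/\alpha}\le1$, which gives the recursion. The last claim follows from (3). ■

The next lemma turns a packing into a nonnegative allocation.

**Lemma 3.** *Let $Y\ge0$, and let $c>\xi$ with $\overline F(c)>0$. Suppose that numbers $x_i\ge0$ with sum c and events $A_i$ of positive probability satisfy $\sum_{i=1}^mx_i\mathbb 1_{A_i}\le Y$. Then*
$$K_m^+\le c+\theta\sum_i\frac{a_i}{\mathbb P(A_i)}$$
*for some numbers $0\le a_i\le x_i$ with sum $\mathbb E(c-Y)_+$.*

**Proof of Lemma 3.** Let $S=\sum_jx_j\mathbb 1_{A_j^c}$, so that $S\ge(c-Y)_+$. Put $D_i=(c-Y)_+x_i\mathbb 1_{A_i^c}/S$, with 0/0 = 0. Then $\sum_iD_i=(c-Y)_+$ and $0\le D_i\le x_i\mathbb 1_{A_i^c}$. The allocation of Lemma 2 is therefore nonnegative, and (A.2) gives the result with $a_i=\mathbb ED_i$. ■

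**Proof of Theorem 3.** Take a nonnegative allocation, with the notation of Lemma 1, and let $a_i=\mathbb ED_i$. Entities with $x_i=0$ have $D_i=0$ and can be discarded. Since $Y_i\ge0$, we have $a_i\le x_i(1-P_i)$.

The function $\varphi(r)=r/(1-r)$ is convex and increasing on [0,1). Also $\sum_ia_i/c\ge\mathbb E(1-Y/c)_+\ge d/\xi$. Jensen's inequality gives
$$\sum_i\frac{a_i}{P_i}\ge\sum_ix_i\,\varphi\!\left(\frac{a_i}{x_i}\right)\ge c\,\varphi\!\left(\frac{\sum_ia_i}{c}\right)\ge\xi\,\varphi\!\left(\frac d\xi\right)=\frac{\xi d}{\mathbb E\min(Y,\xi)}.$$
Since $\mathbb E\min(Y,\xi)+\theta d=\mathbb EY$, Lemma 1 yields $K_\infty^+\ge\xi\,\mathbb EY/\mathbb E\min(Y,\xi)$.

For the reverse inequality, fix $c>\xi$ close to ξ. Put $x_i=c/m$ and $J=\lfloor m\min(Y,c)/c\rfloor$. Divide each event $\{J=j\}$ into m equiprobable cells. Assign the l-th cell to the j events $A_{l+1},\dots,A_{l+j}$, with indices taken modulo m. Then
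$$\sum_ix_i\mathbb 1_{A_i}=cJ/m\le Y\qquad\text{and}\qquad\mathbb P(A_i)=\mathbb EJ/m.$$
Lemma 3 gives $K_m^+\le c+\theta\,m\,\mathbb E(c-Y)_+/\mathbb EJ$. As m → ∞, $\mathbb EJ/m\to\mathbb E\min(Y,c)/c$. Letting $c\downarrow\xi$ then gives the formula for $K_\infty^+$.

To prove (5), return to an arbitrary nonnegative allocation and let $A_i=\{D_i=0\}$. On $A_i$ we have $a_i\le x_i\le Y_i$, so that
$$\sum_ia_i\mathbb 1_{A_i}\le Y.$$
Let $w(a)=(a-y)_+^2/a$, with $w(0)=0$. Since $w(a)/a$ is nonnegative and nondecreasing, w is nondecreasing and superadditive. Hence
$$\sum_iP_i\,w(a_i)=\mathbb E\sum_iw(a_i\mathbb 1_{A_i})\le\mathbb E\,w(Y).$$
Using $\sum_ia_i\ge d$ and the Cauchy–Schwarz inequality,
$$d-my\le\sum_i(a_i-y)_+\le\Big(\sum_i\frac{a_i}{P_i}\Big)^{1/2}\big(\mathbb E\,w(Y)\big)^{1/2}.$$
Lemma 1 and $\Delta=\theta d/\overline F(\xi)$ now give (5). ■

**Proof of Theorem 4.** Let $b=(\alpha-1)/(\alpha+1)$, so that $C(\gamma)=2b^\alpha$.

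*Lower bound.* By Karamata's theorem, as $y\to\infty$,
$$\mathbb E\,w(Y)=\int_y^\infty\Big(1-\frac{y^2}{z^2}\Big)\overline F(z)\,dz\sim\frac{2y\overline F(y)}{\alpha^2-1}.$$
Take $y=b\xi/m$ in (5). Whenever τ → 1 and $\xi/m\to\infty$, whether or not m is fixed, (3) gives
$$R_m^+\ge(1+o(1))\,\frac{(1-b)^2(\alpha^2-1)b^{\alpha-1}}2\cdot\frac{m\overline F(\xi)}{\overline F(\xi/m)}.$$
The constant equals $2b^\alpha$. This proves (i) and the lower bound in (ii).

*Upper bound.* For $\sigma>b$, let
$$p(\sigma)=\alpha(\alpha+1)b^\alpha(\sigma-b)\sigma^{-\alpha-2},\qquad g(\sigma)=\alpha\sigma^{-\alpha-1}.$$
Direct integration over $(b,\infty)$ gives
$$\int p=1,\qquad\int\sigma p(\sigma)\,d\sigma=1,\qquad\int\frac{\sigma p(\sigma)^2}{g(\sigma)}\,d\sigma=2b^\alpha.\tag{A.7}$$
Fix r > 1. For $j\ge0$, let $\sigma_j=br^j$, and let $p_j$ and $g_j$ be the integrals of p and g over $[\sigma_j,\sigma_{j+1}]$. By (A.7), $\sum_j\sigma_jp_j\ge1/r$, so there is a finite k with $\sum_{j\le k}\sigma_jp_j>r^{-2}$. By the Cauchy–Schwarz inequality on each interval,
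$$\sum_{j\le k}\frac{\sigma_jp_j^2}{g_j}\le2b^\alpha.\tag{A.8}$$

Let $h=r^2\xi/m$, which tends to infinity. For each $j\le k$, take $m_j=\lfloor mp_j\rfloor$ entities of size $\sigma_jh$. There are at most m entities, and their total size exceeds ξ for large m. Divide the event $\{\sigma_jh\le Y<\sigma_{j+1}h\}$ into $m_j$ equiprobable events, one for each of these entities. All these events are disjoint, and on each of them Y is at least the size of the corresponding entity.

For $c>\xi$ close to ξ, shrink the sizes by a common factor so that they sum to c. Applying Lemma 3 and letting $c\downarrow\xi$ gives
$$K_m^+-\xi\le\theta\sum_{j\le k}\frac{m_j^2\,\sigma_jh}{\overline F(\sigma_jh)-\overline F(\sigma_{j+1}h)}\sim\frac{\theta m^2h}{\overline F(h)}\sum_{j\le k}\frac{\sigma_jp_j^2}{g_j}.$$
Now use (A.8), $\overline F(h)\sim r^{-2\alpha}\overline F(\xi/m)$ and $\Delta\sim\theta\xi/\overline F(\xi)$ to obtain
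$$R_m^+\le(1+o(1))\,r^{2+2\alpha}\,2b^\alpha\,\frac{m\overline F(\xi)}{\overline F(\xi/m)}.$$
Since r > 1 is arbitrary, (ii) follows.

For the last assertion, choose for each m a level $\tau_m>1-1/m$ with three properties: $\xi>m^2$; the ratio $\overline F(\xi)/\overline F(\xi/m)$ is within a factor $1+1/m$ of $m^{-\alpha}$; and $R_m^+$ is within the same factor of its upper limit as τ → 1. Apply (ii) along this sequence, and combine the result with (i). ■

**Proof of Theorem 5.** Let I denote the infimum in the statement. Taking $s=\overline F(\xi)$ shows that $I\le\mathrm{XES}(Y)$.

*Exact formula.* Fix s and $c>c_s$. Let $X=\max(Y,c)$ on $\{F(Y)>1-s\}$, and $X=Y$ elsewhere. Since $q_{1-s}\le\xi<c$,
$$\mathbb E(X-c)_+=\pi(c)<\theta\int_0^{1-s}(c-q_u)\,du=\theta\,\mathbb E(c-X)_+.$$
Thus $\xi(X)<c$, while $\mathbb P(X\ge c)=s$. As in (A.3), $\mathrm{XES}(X)\le c+\pi(c)/s$. Letting $c\downarrow c_s$ gives $M\le I$.

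Conversely, let $X\ge Y$. If X is constant, then $\mathrm{XES}(X)\ge\mathrm{XES}(Y)\ge I$. Otherwise, put $c=\xi(X)\ge\xi$ and $s=\mathbb P(X\ge c)\in(0,1)$. By (2),
$$\mathrm{XES}(X)\ge c+\pi(c)/s.$$
Note that $x\mapsto x+\pi(x)/t$ is nondecreasing on $[\xi,\infty)$ whenever $t\ge\overline F(\xi)$. If $s\le\overline F(\xi)$, it follows that $\mathrm{XES}(X)\ge c+\pi(c)/\overline F(\xi)\ge\mathrm{XES}(Y)\ge I$. If $s>\overline F(\xi)$, then (A.4) gives
$$\pi(c)\le\mathbb E(X-c)_+=\theta\,\mathbb E[(c-X)\mathbb 1_{\{X<c\}}]\le\theta\int_0^{1-s}(c-q_u)\,du.$$
Hence $c\ge c_s$ and $\mathrm{XES}(X)\ge c_s+\pi(c_s)/s\ge I$. Therefore $M=I$.

*Asymptotics.* Subtracting (6) from $\pi(\xi)=\theta d$ yields
$$\int_\xi^{c_s}\overline F+\theta(1-s)(c_s-\xi)=\theta G(s),\qquad G(s)=\int_{1-s}^1(\xi-q_u)_+\,du.\tag{A.9}$$
By (3), $\overline F(\xi)+\theta\sim\theta/\gamma$.

First take $s=\sqrt{\theta/\gamma}$. For τ near one we have $q_{1-s}\ge0$, and so $G(s)\le s\xi$. Then (A.9) shows that $c_s\sim\xi$. Hence $\overline F(c_s)\sim\overline F(\xi)$, and a second use of (A.9) gives $c_s-\xi\le(1+o(1))\gamma s\xi$. Since $\pi(c_s)\le\pi(\xi)\sim\theta\xi$,
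$$M-\xi\le(1+o(1))\,2\xi\sqrt{\gamma\theta}.$$

Now let $s=s_\tau$ attain the infimum to within θξ. The upper bound just proved forces $c_s\sim\xi$, and therefore $\pi(c_s)\sim\theta\xi$. It also forces $\pi(c_s)/s=O(\xi\sqrt\theta)$, so that $s/\theta\to\infty$. For every fixed ε ∈ (0,1),
$$G(s)\ge(1-\varepsilon)\xi\,\{s-\overline F(\varepsilon\xi)\},\qquad\overline F(\varepsilon\xi)=O(\theta)=o(s).$$
Thus $G(s)\ge(1+o(1))s\xi$. The left side of (A.9) is at most $(\overline F(\xi)+\theta)(c_s-\xi)$, so $c_s-\xi\ge(1+o(1))\gamma s\xi$. Finally,
$$c_s-\xi+\frac{\pi(c_s)}s\ge(1+o(1))\,\xi\Big(\gamma s+\frac\theta s\Big)\ge(1+o(1))\,2\xi\sqrt{\gamma\theta}.$$
The relations $\theta\sim1-\tau$ and (3) complete the proof. ■

**Proof of Proposition 1.** By passing to almost surely convergent subsequences, it suffices to treat a deterministic sequence $c\sim(1+\varepsilon)\xi$. By (3) and regular variation,
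$$\frac{\pi(c)}{\theta c}\to(1+\varepsilon)^{-\alpha}<1.$$
In case (i), (A.6) gives $\mathbb ED_i\sim\lambda_ic$. In case (ii), the same holds with $D_i=(c-Y)_+\mathbb 1_{N_i}$, $x_i=c/2$ and $\lambda_i=1/2$. In both cases $\lambda_i\pi(c)<\theta\,\mathbb ED_i$ eventually, so (A.1) applies.

In case (i), the result follows from (A.6) and
$$\frac{\pi(c)}{\overline F(cu_i)}\sim\frac{\gamma}{1-\gamma}\,c\,u_i^\alpha.$$
In case (ii), $\mathbb P(D_i=0)\ge1/2$, so the capital is at most $c+2\pi(c)\sim c$. ■
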